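# A SHORT CONVERGENCE PROOF FOR THE δ-ALGORITHMIC SCHEME FOR SET-VALUED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of Gibali's convergence theorem for the δ-algorithmic scheme, which treats a variational inequality in $\mathbb{R}^n$ by projecting onto separating half-spaces. We assume that the operator is paramonotone and maximal monotone, that a solution exists, and that the feasible set meets the interior of the operator's domain. The last assumption is tacit in the original proof, and we show that it cannot be omitted. Our argument does not need the original coercivity condition. It shows that every infinite sequence generated by the scheme converges to a solution, even when the solution is not unique.

**Key words:** *variational inequality, paramonotone operator, separating hyperplanes, quasi-Fejér convergence*

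**Mathematics Subject Classification:** *47H05, 47J20, 49J40, 65K15*

## 1 Introduction

Our subject is the Variational Inequality Problem VIP$(T,C)$, given by a point-to-set operator $T:\mathbb{R}^n\to\mathcal{P}(\mathbb{R}^n)$ and a nonempty closed convex set $C\subseteq\mathbb{R}^n$. One looks for $x^*\in C$ and $u^*\in T(x^*)$ with

$$\langle u^*,x-x^*\rangle\ge 0\quad\text{for all } x\in C. \tag{1.1}$$

The points $x^*$ for which such a $u^*$ exists form the set $\mathrm{SOL}(T,C)$.

Gibali [7] studied a method for this problem, the δ-algorithmic scheme, in which each iteration projects onto a single half-space containing $C$. His main result [7, Theorem 5.6] concerns a solvable problem with a paramonotone, maximal monotone operator, under a standing coercivity condition. It says that an infinite sequence of iterates $\{x^k\}$ is bounded, satisfies $\|x^{k+1}-x^k\|\to0$, and has all its cluster points in $\mathrm{SOL}(T,C)$. In particular, it converges if the solution is unique.

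We derive these conclusions from one estimate for the distance to a solution. The estimate makes coercivity unnecessary and gives convergence of the whole sequence without uniqueness. We make explicit one requirement that [7] uses without stating it: $C$ must meet the interior of the domain of $T$. This is automatic when $T$ has nonempty values. Besides elementary analysis, the proof uses only the variational characterization of the metric projection.

Section 2 compares the argument with earlier ones, and Section 3 fixes the terminology. The scheme is stated in Section 4, and its convergence is proved in Section 5. Section 6 concludes.

## 2 Relation with Previous Work

The classical projection method is the iteration

$$x^{k+1}=P_C(x^k-\alpha_ku^k),\qquad u^k\in T(x^k). \tag{2.1}$$

Since $P_C$ may be expensive, Fukushima [6] replaced $C$ in (2.1) by a half-space built from a subgradient of a constraint function. Censor and Gibali [5] allowed any half-space whose boundary separates $C$ from a suitable ball around $x^k$. Both papers treat single-valued operators. Bello Cruz and Iusem [3] analyzed (2.1) and Fukushima's method for paramonotone point-to-set operators, and Gibali [7] carried their analysis over to the scheme of [5].

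For the half-space methods, [3] and [7] assume that there are $y\in C$ and a bounded set $D$ with

$$\langle u,x-y\rangle\ge0\quad\text{whenever } x\notin D \text{ and } u\in T(x). \tag{2.2}$$

This coercivity condition fails for every nonzero constant operator, so it excludes the minimization of a nonzero linear function.

The proof in [7] has four stages.

1. Boundedness is deduced from (2.2) by tracking the last visit of the iterates to a fixed ball.
2. Asymptotic feasibility is deduced from a contraction lemma of [5] and a recursion lemma of [6].
3. A lemma of [3] yields one cluster point that is a solution.
4. The other cluster points are handled by contradiction, using a subsequence lemma of [3], the continuity of an auxiliary function, and compactness.

The recent analysis of a circumcentered variant by Behling et al. [2] keeps (2.2) and draws on the same lemmas of [3, 6]. Convergence without (2.2) is known for strongly monotone Lipschitz operators [8]. For paramonotone operators it is known for a different method, in which an inner loop first brings the iterate close to $C$ [4].

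We keep the term $-\|x^{k+1}-x^k\|^2$ in the projection inequality. The separation rule bounds the infeasibility of $x^k$ by a multiple of $\|x^{k+1}-x^k\|$, so this term absorbs the error that infeasibility causes. Stages 1, 2 and 4 then need no separate argument.

The ingredients have precedents. Absorbing an infeasibility error into the decrease produced by a projection is a device from the analysis of random constraint projections under regularity conditions. See Nedić [11] for convex minimization, Wang and Bertsekas [13] for strongly monotone problems, and Iusem, Jofré and Thompson [10] for weakly sharp or regularized ones. The closing quasi-Fejér argument is the usual one for exact projections [1, 3], and the use of paramonotonicity to recognize a solution is also standard [3, 9]. Our contribution is to show that these ideas apply directly to the unmodified δ-algorithmic scheme.

## 3 Preliminaries

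For a nonempty closed convex set $S\subseteq\mathbb{R}^n$, let $P_S(z)$ be the point of $S$ nearest to $z$, and let $\operatorname{dist}(z,S)=\|z-P_S(z)\|$. For all $z\in\mathbb{R}^n$ and $y\in S$,

$$\langle z-P_S(z),P_S(z)-y\rangle\ge0, \tag{3.1}$$

and consequently

$$\|P_S(z)-y\|\le\|z-y\|. \tag{3.2}$$

The domain of $T$ is $\operatorname{Dom}(T)=\{x\mid T(x)\ne\emptyset\}$, and its graph is $\{(x,u)\mid u\in T(x)\}$.

**Definition 3.1.** The operator $T$ is

(i) *monotone* if $\langle u-v,x-y\rangle\ge0$ for all pairs $(x,u)$ and $(y,v)$ in its graph;

(ii) *paramonotone* if it is monotone and equality in (i) implies $u\in T(y)$ and $v\in T(x)$;

(iii) *maximal monotone* if it is monotone and no pair can be added to its graph without destroying monotonicity.

A maximal monotone operator has a closed graph, because adding a limit of pairs from the graph preserves the inequality in (i).

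## 4 The δ-Algorithmic Scheme

From now on, $T$ is paramonotone and maximal monotone, and $C$ is nonempty, closed and convex. We use two conditions.

**Condition A.** $\mathrm{SOL}(T,C)\ne\emptyset$.

**Condition B.** $C\cap\operatorname{int}\operatorname{Dom}(T)\ne\emptyset$.

Fix $\delta\in(0,1]$ and positive numbers $\beta_k$ with

$$\sum_{k=0}^\infty\beta_k=\infty,\qquad\sum_{k=0}^\infty\beta_k^2<\infty. \tag{4.1}$$

**Algorithm 1**

**Initialization:** Pick $x^0\in\mathbb{R}^n$.

**Iterative step:** At the point $x^k$,

**(1)** pick $u^k\in T(x^k)$, and put $\eta_k=\max\{1,\|u^k\|\}$ and $\alpha_k=\beta_k/\eta_k$;

**(2)** pick a closed convex set $C_k$ with

$$C\subseteq C_k\quad\text{and}\quad\operatorname{dist}(x^k,C_k)\ge\delta\operatorname{dist}(x^k,C); \tag{4.2}$$

**(3)** put $x^{k+1}=P_{C_k}(x^k-\alpha_ku^k)$.

As in [7], the convergence analysis concerns infinite sequences of iterates. This presupposes that $T(x^k)\neq\emptyset$ for all $k$.

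**Remark 4.1.** Every infinite sequence generated by [7, Algorithm 3] is generated by Algorithm 1. When $x^k\notin\operatorname{int}C$, that algorithm takes for $C_k$ a half-space containing $C$ whose boundary separates $C$ from the ball with center $x^k$ and radius $\delta\operatorname{dist}(x^k,C)$. This gives (4.2). When $x^k\in\operatorname{int}C$, the algorithm as printed sets $x^{k+1}=x^k$ and stops, so this case does not occur in an infinite run. The natural alternative at interior points, $x^{k+1}=x^k-\alpha_ku^k$, is covered by $C_k=\mathbb{R}^n$.

**Remark 4.2.** Condition B is implicit in [7]. The vectors $u^k$ are bounded there by means of [7, Lemma 3.3(iii)], which requires the iterates to lie in $\operatorname{int}\operatorname{Dom}(T)$. The starting point is taken in $C$, so it belongs to $C\cap\operatorname{int}\operatorname{Dom}(T)$. Example 5.5 shows that the theorem is false if no such assumption is made.

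## 5 Convergence

Let $\{x^k\}$ and $\{u^k\}$ be generated by Algorithm 1, and write

$$p^k=P_C(x^k),\qquad s_k=\|x^{k+1}-x^k\|.$$

Since $x^{k+1}\in C_k$, (4.2) gives

$$\|x^k-p^k\|\le s_k/\delta. \tag{5.1}$$

The first lemma is the estimate on which the proof rests.

**Lemma 5.1.** *Let $x^*\in C$ and $u^*\in T(x^*)$ satisfy (1.1). Put $L=1+\|u^*\|/\delta$ and*

$$g_k=\langle u^k-u^*,x^k-x^*\rangle+\langle u^*,p^k-x^*\rangle. \tag{5.2}$$

*Then both terms of $g_k$ are nonnegative, and*

$$\|x^{k+1}-x^*\|^2+\tfrac12s_k^2+2\alpha_kg_k\le\|x^k-x^*\|^2+2L^2\beta_k^2. \tag{5.3}$$

*Proof.* The first term of $g_k$ is nonnegative by monotonicity, and the second by (1.1). Next,

$$\begin{aligned}
\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2
&=s_k^2+2\langle x^k-x^{k+1},x^{k+1}-x^*\rangle\\
&\ge s_k^2+2\alpha_k\langle u^k,x^{k+1}-x^*\rangle\\
&=s_k^2+2\alpha_k\big(g_k+\langle u^k,x^{k+1}-x^k\rangle+\langle u^*,x^k-p^k\rangle\big)\\
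&\ge s_k^2+2\alpha_kg_k-2L\beta_ks_k.
\end{aligned}$$

The first inequality is (3.1) with $S=C_k$, $z=x^k-\alpha_ku^k$ and $y=x^*$. The second uses the Cauchy–Schwarz inequality, (5.1), and the bounds $\alpha_k\|u^k\|\le\beta_k$ and $\alpha_k\le\beta_k$. Since $2L\beta_ks_k\le\frac12s_k^2+2L^2\beta_k^2$, we obtain (5.3). □

The second lemma is needed only for operators that are not defined everywhere. If $\operatorname{Dom}(T)=\mathbb{R}^n$, then $T$ is bounded on bounded sets [12], and $J$ below can be the set of all indices. The proof we give does not use this fact.

**Lemma 5.2.** *If Condition B holds and $\{x^k\}$ is bounded, then there is a set $J$ of indices such that $\{u^k\}_{k\in J}$ is bounded and $\sum_{k\in J}\beta_k=\infty$.*

*Proof.* Let $e_1,\dots,e_n$ be the standard basis. Choose $y\in C$ and $\rho>0$ such that the $2n$ points $w=y\pm\rho e_i$ lie in $\operatorname{Dom}(T)$, and fix $v_w\in T(w)$ for each of them. By monotonicity,

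$$\langle u^k,x^k-y\rangle\ge\langle u^k,w-y\rangle+\langle v_w,x^k-w\rangle.$$

The last term is bounded uniformly in $k$ and $w$. Put $r=\rho/\sqrt n$. For each $k$, some $w$ satisfies $\langle u^k,w-y\rangle\ge r\|u^k\|\ge r(\eta_k-1)$. Hence $\langle u^k,x^k-y\rangle\ge r\eta_k-K$ for a constant $K>0$, and (3.2) gives

$$\|x^{k+1}-y\|^2\le\|x^k-\alpha_ku^k-y\|^2\le\|x^k-y\|^2-2r\beta_k+2K\alpha_k+\beta_k^2. \tag{5.4}$$

Let $J=\{k\mid\eta_k\le2K/r\}$. The term $2K\alpha_k$ is at most $r\beta_k$ for $k\notin J$, and at most $2K\beta_k$ for $k\in J$. Summing (5.4), we get

$$r\sum_{k=0}^\infty\beta_k\le\|x^0-y\|^2+\sum_{k=0}^\infty\beta_k^2+2K\sum_{k\in J}\beta_k.$$

By (4.1), the last sum is infinite. □

**Theorem 5.3.** *Let $T$ be paramonotone and maximal monotone, and let Conditions A and B hold. Then every infinite sequence $\{x^k\}$ generated by Algorithm 1 converges to a point of $\mathrm{SOL}(T,C)$, and $\sum_k\|x^{k+1}-x^k\|^2<\infty$.*

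*Proof.* Take any solution $x^*$, with $u^*$, $L$ and $g_k$ as in Lemma 5.1. By (5.3), the nonnegative quantity $\|x^k-x^*\|^2+2L^2\sum_{j\ge k}\beta_j^2$ decreases at step $k$ by at least $\frac12s_k^2+2\alpha_kg_k\ge 0$. Therefore

$$\lim_{k\to\infty}\|x^k-x^*\|\ \text{ exists and is finite for every } x^*\in\mathrm{SOL}(T,C), \tag{5.5}$$

and

$$\sum_{k=0}^\infty s_k^2<\infty,\qquad\sum_{k=0}^\infty\alpha_kg_k<\infty. \tag{5.6}$$

In particular, $\{x^k\}$ is bounded, and $x^k-p^k\to0$ by (5.1).

Now fix one pair $(x^*,u^*)$, and take $J$ from Lemma 5.2. Since $\eta_k$ is bounded on $J$, we have $\sum_{k\in J}\alpha_k=\infty$. By (5.6), $g_k\to0$ along a subsequence of $J$. Along a further subsequence, $(x^k,u^k)$ converges to a pair $(\bar x,\bar u)$, and then $p^k\to\bar x$ as well. Since $C$ and the graph of $T$ are closed, $\bar x\in C$ and $\bar u\in T(\bar x)$. Both nonnegative terms in (5.2) tend to zero along this subsequence, so

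$$\langle\bar u-u^*,\bar x-x^*\rangle=0\quad\text{and}\quad\langle u^*,\bar x-x^*\rangle=0.$$

By paramonotonicity, the first equality gives $u^*\in T(\bar x)$. The second gives

$$\langle u^*,x-\bar x\rangle=\langle u^*,x-x^*\rangle\ge0\quad\text{for all } x\in C.$$

Thus $\bar x\in\mathrm{SOL}(T,C)$. By (5.5), $\|x^k-\bar x\|$ has a limit, and the subsequence shows that this limit is zero. □

**Remark 5.4.** By Remarks 4.1 and 4.2, Theorem 5.3 gives all the assertions of [7, Theorem 5.6], without (2.2). Condition B enters only through Lemma 5.2, so it may be replaced by boundedness of $\{u^k\}$. The test $x^{k+1}=x^k$ is also a valid stopping rule for Algorithm 1. In that case (5.1) gives $x^k\in C$, and (3.1) gives $\langle u^k,x-x^k\rangle\ge0$ for all $x\in C$.

**Example 5.5.** Condition B cannot simply be deleted, even when (2.2) holds. In $\mathbb{R}^2$, let $C=\{(a,b)\mid b\ge0\}$, and let

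$$T(a,0)=\{a\}\times\mathbb{R},\qquad T(a,b)=\emptyset\ \text{ for } b\ne0.$$

This is the subdifferential of the closed convex function equal to $a^2/2$ on the line $b=0$ and to $+\infty$ elsewhere. It is therefore maximal monotone and paramonotone. The only solution is the origin, and (2.2) holds with $y=0$.

Take $x^0=(1,0)$, $\beta_k=1/(k+1)$ and $C_k=C$. At $x^k=(a_k,0)$, choose $u^k=(a_k,2^{k+2})$. Then $0<\alpha_k\le2^{-k-2}$ and $x^{k+1}=((1-\alpha_k)a_k,0)$. This is an infinite run of [7, Algorithm 3] with $a_k\ge1-\sum_j\alpha_j\ge\frac12$ for all $k$, so its limit is not a solution.

### 5.1 A special case of the δ-algorithmic scheme

Lemma 5.1 also removes (2.2) from the analysis of the interior anchor method [7, Algorithm 4 and Theorem 5.8]. Fix $y\in\operatorname{int}C$.

**Algorithm 2**

Proceed as in Algorithm 1, with the following rule in step (2). If $x^k\in C$, take $C_k=\mathbb{R}^n$. Otherwise, let $w^k$ be the point where the segment $[y,x^k]$ leaves $C$, and let $C_k$ be a closed half-space that contains $C$ and has $w^k$ on its boundary.

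**Theorem 5.6.** *Let $T$ be paramonotone and maximal monotone, let Conditions A and B hold, and let $y\in\operatorname{int}C$. Then every infinite sequence generated by Algorithm 2 converges to a point of $\mathrm{SOL}(T,C)$.*

*Proof.* Choose $d>0$ such that $C$ contains the closed ball of radius $d$ around $y$. Suppose that $x^k\notin C$, and let $\nu$ be the outer unit normal of $C_k$. Since $y+d\nu\in C_k$, we have $\langle\nu,w^k-y\rangle\ge d$. Hence

$$\operatorname{dist}(x^k,C_k)=\langle\nu,x^k-w^k\rangle=\frac{\|x^k-w^k\|}{\|w^k-y\|}\langle\nu,w^k-y\rangle\ge\frac{d}{\|x^k-y\|}\operatorname{dist}(x^k,C).$$

So (4.2) holds at every step $k$ with $\delta$ replaced by $\delta_k=d/(d+\|x^k-y\|)$.

Fix a solution $x^*$ with its vector $u^*$. Lemma 5.1 concerns a single step, so (5.3) holds with $L_k=1+\|u^*\|/\delta_k$ in place of $L$. There is a constant $c$ such that $2L_k^2\le c(1+\|x^k-x^*\|^2)$ for all $k$. Therefore

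$$1+\|x^{k+1}-x^*\|^2\le(1+c\beta_k^2)\big(1+\|x^k-x^*\|^2\big).$$

Since $\prod_k(1+c\beta_k^2)<\infty$, the sequence $\{x^k\}$ is bounded. Thus $\delta=\inf_k\delta_k$ is positive, and Theorem 5.3 applies. □

## 6 Conclusions

The separation rule of the δ-algorithmic scheme bounds the infeasibility of an iterate by a multiple of the length of the next step. Inserted into the projection inequality, this bound makes the iterates quasi-Fejér monotone with respect to the solution set. For a paramonotone, maximal monotone operator under Conditions A and B, convergence of the whole sequence then follows as it does for exact projections, with no coercivity or uniqueness assumption.
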